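\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Sharp Sample Threshold for Convex Retrieval of a Fixed Number of Random Sinusoids with Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random time samples convex optimization needs for multidimensional (MD) harmonic retrieval with prior knowledge. The dimension and the number $r\ge2$ of sinusoids are fixed, and the number $N_D$ of time grid points grows. The phases are uniformly random. The $\ell$-th frequency is uniform in a known box of $N_D^{\kappa_\ell}$ Rayleigh cells, which is polynomially many cells wide on every axis. We show that the threshold is $\Theta(\bm\kappa)\ln N_D$ and give a variational formula for $\Theta$. Below the threshold there are magnitudes for which every convex penalty, chosen independently of the sample positions, fails to recover the signal exactly. Above it, a weighted form of the frequency-selective semidefinite program of Li, Zhang, Ding and Wang succeeds for all magnitudes. For a common box and equal magnitudes their unweighted program is already optimal to first order. For unequal boxes it can be improved by an arbitrarily large factor, because the optimal threshold has the order of the second largest $\kappa_\ell$ rather than the largest.
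\end{abstract}

\section{Introduction}

In radar and wireless channel estimation, a sum of a few MD sinusoids must often be recovered from a small subset of its samples. Atomic norm minimization does so without a frequency grid. For $r$ separated frequencies with random phases, $O(\ln^2N_D+r\ln r\ln N_D)$ random samples out of $N_D$ suffice in one and two dimensions \cite{tang,chi}. Known frequency intervals can be exploited through weights or constraints \cite{mishra,yangxie}. Li, Zhang, Ding and Wang \cite{li} obtained a frequency-selective (FS) semidefinite program (SDP) for the MD problem, whose multiband form appears in \cite{lilong}. They proved that it computes the FS atomic norm when its optimal Toeplitz matrix has low rank. Their simulations show a phase transition that improves as the prior box shrinks.

These results do not locate the transition, and they leave open whether another convex program would use the same prior better. Related questions have been answered in other models. For Gaussian measurements, optimally weighted $\ell_1$ minimization needs the sum of the sample sizes of its blocks \cite{oymak}, and lower bounds for general convex penalties are known in the proportional regime \cite{celentano}. The $\ell_1$ norm is also the best convex penalty for criteria based on restricted isometry \cite{traonmilin}. None of these works covers time samples of off-grid sinusoids.

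In this paper we find the threshold for a fixed number of random sinusoids, each with its own prior box, under the asymptotic model of Section II. Theorem~\ref{thm:lower} is a lower bound for all convex penalties at the least favorable magnitudes. Theorem~\ref{thm:upper} attains it, constant included, by weighting the bands in the SDP of \cite{li,lilong}. No rank condition is assumed. For a common box $\F$ the threshold is
\[
c_r\ln(N_D|\F|),\qquad c_r=r-\tfrac12+O(1/r),
\]
and weights are unnecessary. For unequal boxes the additive rule of the Gaussian theory fails. The threshold stays bounded in terms of the $r-1$ smaller boxes, however large the remaining box is.

Several ideas are borrowed. The Cram\'er transform governs convex hulls of independent random points \cite{dfm}, and our lower bound adapts the soft-covering method \cite{wyner} to points on a Fourier curve. The quantities $J_\ell$ below are generalized mutual informations from mismatched decoding \cite{merhav}. The upper bound uses a dual polynomial as in \cite{tang} and the kernel method for sums of squares \cite{fang}.

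Section II describes the model. Section III defines the threshold and proves both bounds. Section IV gives examples and a comparison with nonconvex recovery, and Section V concludes.

\section{Problem Formulation}

Let $\mathbb U=\mathbb R/\mathbb Z$, $\G=\prod_{i=1}^d\{0,\dots,N_i-1\}$ and $N_D=|\G|$. Write $e_{\bm k}(\bm f)=\exp(\mathrm i2\pi\langle\bm k,\bm f\rangle)$ and $\bm a(\bm f)=(e_{\bm k}(\bm f))_{\bm k\in\G}$. The signal and its $m$ samples are
\begin{equation}
\bm x^\star=\sum_{\ell=1}^r\mu_\ell s_\ell\,\bm a(\bm f_\ell),\qquad
\bm y=\bm\Phi\bm x^\star=(x^\star_{\bm k_j})_{j\le m}.
\end{equation}
The magnitudes $\mu_\ell>0$ are deterministic. The phases $s_\ell$ are uniform on the unit circle and the positions $\bm k_j$ are uniform on $\G$. The frequency $\bm f_\ell$ is uniform on a known box $\F_\ell\subseteq\mathbb U^d$, a product of closed arcs of widths $W_{i,\ell}\le1$. All these variables are independent. The boxes may overlap or coincide.

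We fix $d\ge1$, $r\ge2$ and $\gamma>0$, let $N_D\to\infty$, and assume
\begin{equation}\label{eq:model}
N_iW_{i,\ell}\ge N_D^{\gamma},\qquad N_D|\F_\ell|=N_D^{\kappa_\ell+o(1)},
\end{equation}
where $\kappa_1\ge\dots\ge\kappa_r>0$. Except in Proposition~\ref{prop:nonconvex}, we also assume
\[
m/\ln N_D\to\alpha\in(0,\infty).
\]
An event holds with high probability (w.h.p.) if its probability over the signal and the positions tends to one. For random quantities, $o(1)$ means convergence to zero in probability.

A \emph{convex penalty} is a Borel function $\mathcal P:\mathbb C^{N_D}\to\mathbb R\cup\{+\infty\}$ with convex sublevel sets. It may depend on the grid, the boxes and the magnitudes, but not on the random variables above. It \emph{recovers} $\bm x^\star$ if $\bm x^\star$ is the unique minimizer of $\mathcal P(\bm x)$ subject to $\bm\Phi\bm x=\bm y$.

We describe the SDP through linear functionals. The spectrum of $P=\sum P_{\bm k}e_{\bm k}$ is the set of $\bm k$ with $P_{\bm k}\ne0$. A Hermitian multilevel Toeplitz matrix $\bm T$ defines a functional $L$ by $L(e_{\bm k-\bm k'})=T_{\bm k,\bm k'}$, so that $L(1)={\rm Tr}(\bm T)/N_D$. For a box $\F$ with center $\bm f^c$ and widths $W_i$, put
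\[
g_i(\bm f)=2\cos2\pi(f_i-f_i^c)-2\cos\pi W_i .
\]
We call $\bm T$, or $L$, \emph{$\F$-admissible} if $L(|P|^2)\ge0$ for every $P$ with spectrum in $\G$, and $L(g_i|P|^2)\ge0$ for all $i$ and every $P$ with spectrum in $\prod_i\{0,\dots,N_i-2\}$. These are the constraints $\bm T^d\succeq0$ and $\bm T^d_{g_i}\succeq0$ of \cite{li}. Given weights $w_\ell>0$, consider
\begin{align}\label{eq:sdp}
\min_{\bm x,\bm T_\ell,t}\ &\frac1{2N_D}\sum_{\ell=1}^rw_\ell^2\,{\rm Tr}(\bm T_\ell)+\frac t2\\
\text{s.t. }&\bm\Phi\bm x=\bm y,\quad
\begin{bmatrix}\sum_\ell\bm T_\ell&\bm x\\ \bm x^H&t\end{bmatrix}\succeq0,\nonumber\\
&\bm T_\ell\text{ is $\F_\ell$-admissible for every }\ell.\nonumber
\end{align}
Minimizing over $\bm T_\ell$ and $t$ gives a convex penalty. With unit weights, \eqref{eq:sdp} uses the multiband relaxation of \cite[Corollary 2]{lilong}. If the boxes also coincide, the $\bm T_\ell$ can be merged, and \eqref{eq:sdp} is the program of \cite{li}.

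\section{The Threshold for Convex Recovery}

We first define the threshold and derive its two dual descriptions. After two lemmas on sampling, we use one description for the lower bound and the other to choose the weights.

\subsection{The Threshold Function}

Let $\bm U=(U_1,\dots,U_r)$ have independent entries, uniform on the unit circle. For $v,z\in\mathbb C$ put
\begin{align*}
\Lambda(v)&=\ln\E\exp\Re(\bar vU_1)=\ln I_0(|v|),\\
\Lambda^*(z)&=\sup_v\{\Re(\bar vz)-\Lambda(v)\},\\
p_v(u)&=\exp\{\Re(\bar vu)-\Lambda(v)\}.
\end{align*}
The von Mises density $p_v$ has mean $z=\nabla\Lambda(v)$ and relative entropy $\Lambda^*(z)$. The map $\nabla\Lambda$ is a diffeomorphism onto the open unit disc, outside which $\Lambda^*=\infty$.

We use two standard facts about the Bessel function $I_0$. First, $I_0(t)=\prod_n(1+t^2/j_{0,n}^2)$, so $t\mapsto\Lambda(\sqrt t)$ is concave and $\Lambda(v)\le|v|^2/4$. Second, as $|v|\to\infty$ we have $1-|z|\sim1/(2|v|)$ and
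\begin{equation}\label{eq:bessel}
\Lambda^*(z)=\tfrac12\ln|v|+O(1)=\ln\max p_v+O(1).
\end{equation}

\begin{definition}
For a square-integrable complex function $\psi=\psi(\bm U)$, let
\[
J_\ell(\psi)=\sup_{\lambda\ge0}\{\lambda\Re\,\E\bar\psi U_\ell-\E\Lambda(\lambda\psi)\}\in[0,\infty].
\]
The threshold function is
\begin{equation}
\Theta(\bm\kappa)=\inf_\psi\max_\ell\frac{\kappa_\ell}{J_\ell(\psi)}.
\end{equation}
For $n\ge2$ put $Z_n=(U_1+\dots+U_n)/n$ and $c_n=1/\E\Lambda^*(Z_n)$.
\end{definition}

\begin{lemma}\label{lem:theta}
We have $0<c_n<\infty$, $c_n=n-\frac12+O(1/n)$ and $\Theta(\kappa,\dots,\kappa)=c_r\kappa$. In general,
\begin{equation}\label{eq:bounds}
\max_{2\le n\le r}c_n\kappa_n\le\Theta(\bm\kappa)\le
\min\Big\{\sum_{\ell\ge1}\kappa_\ell,\ 4\sum_{\ell\ge2}\kappa_\ell\Big\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $1-|Z_n|\ge(2-|U_1+U_2|)/n$, \eqref{eq:bessel} gives $\E[\Lambda^*(Z_n)^2]=O(\ln^2n)$. In particular $c_n$ is positive and finite. The event $|Z_n|>1/2$ has exponentially small probability, and outside it $\Lambda^*(z)=|z|^2+|z|^4/4+O(|z|^6)$. The second, fourth and sixth moments of $|Z_n|$ are $1/n$, $2/n^2-1/n^3$ and $O(n^{-3})$. The expansion of $c_n$ follows.

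For any $\psi$, some $\ell\le n$ has $\Re\,\E\bar\psi U_\ell\le\Re\,\E\bar\psi Z_n$, and then $J_\ell(\psi)\le1/c_n$. This proves the lower bound. Now take $\psi=(\nabla\Lambda)^{-1}(Z_r)$ when $|Z_r|\le1-\eta$ and $\psi=0$ otherwise. By symmetry, $\lambda=1$ and $\eta\to0$ show that the lower bound is attained for equal $\kappa_\ell$.

The inequality $\Lambda(v)\le|v|^2/4$ gives
\[
J_\ell(\psi)\ge(\Re\,\E\bar\psi U_\ell)_+^2/\E|\psi|^2 .
\]
The choice $\psi=\sum_\ell\sqrt{\kappa_\ell}U_\ell$ yields the first upper bound. For the second, take $\psi=U_1Y_+$ with $Y=\sum_{\ell\ge2}\sqrt{\kappa_\ell}\Re(\bar U_1U_\ell)$. Then $J_1=\infty$, because $t-\Lambda(t)$ increases to infinity. The symmetry $U_1\mapsto-U_1$ gives $\Re\,\E\bar\psi U_\ell=\sqrt{\kappa_\ell}/4$ for $\ell\ge2$, and $\E|\psi|^2=\sum_{\ell\ge2}\kappa_\ell/4$.
\end{IEEEproof}

In the next lemma $\bm e_\ell$ is the $\ell$-th unit vector of $\mathbb Z^r$.

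\begin{lemma}\label{lem:alt}
Let $R_1,\dots,R_r>0$.

(a) Suppose that no $\psi$ has $J_\ell(\psi)>R_\ell$ for all $\ell$. Then there are a nonempty set $S$, numbers $b_\ell>0$ and functions $z_\ell(\bm U)$, $\ell\in S$, with $\E\Lambda^*(z_\ell)\le R_\ell$ and
\begin{equation}\label{eq:split}
\sum_{\ell\in S}b_\ell z_\ell=\sum_{\ell\in S}b_\ell U_\ell\quad\text{almost surely}.
\end{equation}

(b) Otherwise there are $w_\ell,\lambda_\ell>0$ and a smooth $\psi=\sum_{\bm\nu\ne\bm0}\psi_{\bm\nu}\bm U^{\bm\nu}$ with real coefficients such that $\psi_{\bm e_\ell}=w_\ell$ and
\begin{gather}
\lambda_\ell w_\ell-\E\Lambda(\lambda_\ell\psi)>R_\ell,\label{eq:rate}\\
|\psi_{\bm\nu}|<w_\ell\quad\text{if }\nu_\ell\ne0\text{ and }\bm\nu\ne\bm e_\ell,\label{eq:inter}\\
w_{\ell'}\le w_\ell\quad\text{if }R_{\ell'}\le R_\ell.\label{eq:mono}
\end{gather}
\end{lemma}

\begin{IEEEproof}
(a) The sets $\mathcal C_\ell=\{z\in L^2:\E\Lambda^*(z)\le R_\ell\}$ are convex, bounded and, by Fatou's lemma, closed. Hence the convex hull of $\bigcup_\ell(U_\ell-\mathcal C_\ell)$ is weakly compact. If it contains zero, we obtain \eqref{eq:split}.

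If it does not, some $\psi\ne0$ has $\Re\,\E\bar\psi U_\ell>\Re\,\E\bar\psi z$ for all $\ell$ and all $z\in\mathcal C_\ell$. For $z=\nabla\Lambda(\lambda\psi)$, the number $\E\Lambda^*(z)$ increases continuously from $0$ to $\infty$ with $\lambda$. Choose $\lambda$ so that it equals $R_\ell$. Then
\[
J_\ell(\psi)>\lambda\Re\,\E\bar\psi z-\E\Lambda(\lambda\psi)=R_\ell .
\]
This holds for every $\ell$, contrary to the hypothesis.

(b) Let $J_\ell(\psi^0)>R_\ell$ for all $\ell$. Put $w^0_\ell=\Re\,\E\overline{\psi^0}U_\ell>0$ and $w_\ell=\min\{w^0_{\ell'}:R_{\ell'}\ge R_\ell\}$. Then \eqref{eq:mono} holds, and there are $\lambda_\ell>0$ and $R'_\ell>R_\ell$ with $\lambda_\ell w_\ell-\E\Lambda(\lambda_\ell\psi^0)>R'_\ell$. Let $\psi$ minimize $\frac12\E|\psi|^2$ over the closed convex set defined by
\[
\Re\,\E\bar\psi U_\ell=w_\ell,\quad
\E\Lambda(\lambda_\ell\psi)\le\lambda_\ell w_\ell-R'_\ell,\quad \ell\le r.
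\]
To see that Slater's condition holds, average $\psi^0(\epsilon_1U_1,\dots,\epsilon_rU_r)$ over independent signs with means $w_\ell/w_\ell^0$ and use Jensen's inequality.

There are therefore multipliers $\beta_\ell\ge0$ and $b_\ell\in\mathbb R$ such that $\psi=\nabla\Psi^*(X)$, where
\[
X=\sum_\ell b_\ell U_\ell,\qquad
\Psi(v)=\tfrac12|v|^2+\sum_\ell\beta_\ell\Lambda(\lambda_\ell v).
\]
The conjugate $\Psi^*$ is smooth and radial, with Hessian at least $\vartheta\bm I$ for some $\vartheta>0$. Thus $\psi$ is smooth and odd, and its Fourier coefficients are real. In particular $\psi_{\bm e_\ell}=w_\ell$, which forces $b_\ell\ne0$.

Let $\nu_\ell\ne0$, $\bm\nu\ne\bm e_\ell$ and $|\zeta|=1$. Given the entries other than $U_\ell$, the variable $\zeta\bm U^{\bm\nu}$ is uniform. Hence $X+b_\ell(\zeta\bm U^{\bm\nu}-U_\ell)$ has the law of $X$. Strong convexity of $\Psi^*$ gives
\[
0\ge b_\ell\Re\,\E\bar\psi(\zeta\bm U^{\bm\nu}-U_\ell)+\vartheta b_\ell^2 .
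\]
Maximizing over $\zeta$ proves \eqref{eq:inter}.
\end{IEEEproof}

\subsection{Two Lemmas on Random Sampling}

Put $\bm u(\bm k)=(s_\ell e_{\bm k}(\bm f_\ell))_{\ell\le r}$ and $\bm f[\bm\nu]=\sum_\ell\nu_\ell\bm f_\ell$. Two frequencies are called \emph{separated} if their first coordinates are at least $N_D^{\gamma/2}/N_1$ apart in $\mathbb U$.

\begin{lemma}\label{lem:lln}
For fixed $\bm\nu\ne\bm\nu'$, the frequencies $\bm f[\bm\nu]$ and $\bm f[\bm\nu']$ are separated w.h.p. Moreover, let $n\to\infty$ positions be drawn independently and uniformly from a sub-box of $\G$ with sides of order $N_i$. Then, for every fixed integrable $Y$,
\[
\frac1n\sum_jY(\bm u(\bm k_j))=\E Y(\bm U)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
If $t$ is uniform on an arc of width $W$ and $h\ne0$ is an integer, the density of $ht$ on $\mathbb U$ is within $1/(|h|W)$ of one. So separation fails with probability $O(N_D^{-\gamma/2})$.

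For each $\bm k$, the vector $\bm u(\bm k)$ has the law of $\bm U$ and is independent of the frequencies. The entrywise ratio of $\bm u(\bm k')$ to $\bm u(\bm k)$ is $(e_{\bm k'-\bm k}(\bm f_\ell))_\ell$. For two random positions, $|k'_1-k_1|W_{1,\ell}\to\infty$ in probability. By the density bound, $(\bm u(\bm k),\bm u(\bm k'))$ converges in total variation to two independent copies of $\bm U$. Chebyshev's inequality proves the claim for bounded $Y$, and truncation proves it in general.
\end{IEEEproof}

\begin{lemma}\label{lem:hy}
Let $\bm k$ be uniform on a finite set $B\subset\mathbb Z^d$. Suppose that each $\phi(\bm k,\cdot)$ has mean zero on the unit circle and second angular derivative bounded by $V$. Write $\phi_{\bm k}(\bm f)=\phi(\bm k,e_{\bm k}(\bm f))$. For a box $\F$ with normalized measure, $1<q\le2$ and $q'=q/(q-1)$,
\begin{equation}\label{eq:hy}
\E_{\bm k}\Big|\int_{\F}h\,\phi_{\bm k}\Big|\le4V(|B||\F|)^{-1/q'}\|h\|_q .
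\end{equation}
Also, $\{\bm f\in\mathbb U^d:|\E_{\bm k}\phi_{\bm k}(\bm f)|>\eta\}$ has Lebesgue measure at most $16V^2/(\eta^2|B|)$.
\end{lemma}

\begin{IEEEproof}
The $n$-th Fourier coefficient of $\phi(\bm k,\cdot)$ has modulus at most $V/n^2$. For $n\ne0$ the map $\bm k\mapsto n\bm k$ is injective. H\"older's inequality in $\bm k$ and the Hausdorff--Young inequality for $h1_{\F}/|\F|$ therefore give
\[
\E_{\bm k}\Big|\int_{\F}h\,e_{n\bm k}\Big|\le(|B||\F|)^{-1/q'}\|h\|_q .
\]
Summing over $n$ proves \eqref{eq:hy}. The case $\F=\mathbb U^d$, $q=2$ gives $\|\E_{\bm k}\phi_{\bm k}\|_2\le4V|B|^{-1/2}$ by duality. The last claim follows from Markov's inequality.
\end{IEEEproof}

\subsection{A Lower Bound for Every Convex Penalty}

The main step shows that, below the threshold, the observation is an average of observations drawn from any prescribed positive fraction of the signals.

\begin{lemma}\label{lem:hull}
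Let $S$, $b_\ell$ and $z_\ell$ satisfy \eqref{eq:split}. For $\ell\in S$ let $\F'_\ell$ be boxes with
\[
N_D|\F'_\ell|=N_D^{\kappa'_\ell+o(1)},\qquad\alpha\,\E\Lambda^*(z_\ell)<\kappa'_\ell .
\]
Fix $\delta>0$. Let $A$ be a set of tuples $(s'_\ell,\bm f'_\ell)_{\ell\in S}$, with $|s'_\ell|=1$ and $\bm f'_\ell\in\F'_\ell$, of normalized measure at least $\delta$. It may depend on the signal but not on the positions. Then w.h.p. the convex hull of
\[
\Big\{\sum_{\ell\in S}b_\ell s'_\ell\bm a(\bm f'_\ell):(s'_\ell,\bm f'_\ell)_\ell\in A\Big\}
\]
contains a vector that differs from $\bm x^\circ=\sum_{\ell\in S}b_\ell s_\ell\bm a(\bm f_\ell)$ and has the same samples.
\end{lemma}

\begin{IEEEproof}
We show that w.h.p. $\bm\Phi\bm x^\circ$ is an interior point of the image of the hull in $\mathbb C^m$. Applying this with $m+1$ positions and moving the last coordinate gives the lemma. We may assume $\sum b_\ell=1$.

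\emph{Step 1: a typical event.} For $z=\nabla\Lambda(v)$ put $\Delta(z)=\ln\E p_v(U_1)^q\ge0$. As $q\downarrow1$, the ratio $\Delta(z)/(q-1)$ tends to $\Lambda^*(z)$, and by \eqref{eq:bessel} it is at most $\Lambda^*(z)+O(1)$. We can thus fix $q\in(1,2]$ and $\eta>0$ with $\alpha\E\Delta(z_\ell)<(q-1)(\kappa'_\ell-4\eta)$ for all $\ell\in S$.

Write $z_{j,\ell}=z_\ell(\bm u(\bm k_j))$. The variable $-\ln(1-|z_\ell|)$ is integrable by \eqref{eq:bessel}, so the maximum of $m$ copies of it is $o(m)$. Together with Lemma~\ref{lem:lln}, this gives a deterministic $\tau=N_D^{-o(1)}$ such that the following event $\mathcal E$ holds w.h.p.: for all $\ell\in S$,
\begin{gather*}
\max_j|z_{j,\ell}|\le1-\tau,\\
\sum_j\Delta(z_{j,\ell})\le(q-1)(\kappa'_\ell-4\eta)\ln N_D .
\end{gather*}
From now on we condition on the signal. By Fubini's theorem we can fix phases $s'_\ell$ for which the section $A'\subseteq\prod_\ell\F'_\ell$ of $A$ has measure at least $\delta$. Integrals over the $\F'_\ell$ are normalized.

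\emph{Step 2: tilted densities.} Let $\bm\xi\in\mathbb C^m$ be one of the $4m$ vectors with a single nonzero entry, equal to $\pm\tau/2$ or $\pm\mathrm i\tau/2$. Define $v_{j,\ell}$ by $\nabla\Lambda(v_{j,\ell})=z_{j,\ell}+\xi_j$ if $|z_{j,\ell}|\le1-\tau$, and $v_{j,\ell}=0$ otherwise. This is a function of $\bm k_j$ bounded by $N_D^{o(1)}$. Every use of Lemma~\ref{lem:hy} below therefore has $V=N_D^{o(1)}$. Put
\[
\pi_{j,\ell}(\bm f)=p_{v_{j,\ell}}(s'_\ell e_{\bm k_j}(\bm f)),\quad
\Delta_{j,\ell}=\Delta(\nabla\Lambda(v_{j,\ell})).
\]
Let $\F''_\ell$ consist of the $\bm f\in\F'_\ell$ at which, for all $j$, both $\pi_{j,\ell}$ and $\pi_{j,\ell}^q\exp(-\Delta_{j,\ell})$ have expectation over $\bm k_j$ at most $1+1/m$. By Lemma~\ref{lem:hy}, its relative measure is $1-o(1)$. For $I\subseteq\{1,\dots,m\}$ set
\[
H_{I,\ell}=1_{\F''_\ell}\prod_{j\in I}\pi_{j,\ell}.
\]
By independence, $\|H_{I,\ell}\|_1$ and $\|H_{I,\ell}\|_q^q\exp(-\sum_{j\in I}\Delta_{j,\ell})$ have expectations at most $3$.

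Call $I$ \emph{flat} if, for all $\ell\in S$,
\[
\|H_{I,\ell}\|_q\le N_D^{(\kappa'_\ell-2\eta)/q'},\qquad
\|H_{I,\ell}\|_1\le N_D^{\eta/(rq')}.
\]
On $\mathcal E$ we have $\sum_j\Delta_{j,\ell}\le(q-1)(\kappa'_\ell-3\eta)\ln N_D$, since $\bm\xi$ affects only one term, which is $o(\ln N_D)$. By Markov's inequality, the probability that $\mathcal E$ holds and a given $I$ is not flat is at most a fixed negative power of $N_D$.

\emph{Step 3: one more sample.} Let $j\notin I$ and $\ell\in S$. Let $\phi$ be as in Lemma~\ref{lem:hy}, and let $\Pi$ be a product of some of the factors $\pi_{j,\ell'}(\bm f'_{\ell'})$ with $\ell'\ne\ell$. Consider
\begin{equation}\label{eq:cavity}
\int_{A'}\phi_{\bm k_j}(\bm f'_\ell)\,\Pi\prod_{\ell'\in S}H_{I,\ell'}(\bm f'_{\ell'}).
\end{equation}
Condition on the positions indexed by $I$, and suppose that $I$ is flat. Integrate first over $\bm f'_\ell$, bound $\Pi$ by $N_D^{o(1)}$, and apply \eqref{eq:hy} to $h=1_{A'}H_{I,\ell}$ with the other frequencies fixed. The remaining integrals contribute at most $N_D^{\eta/q'}$. So \eqref{eq:cavity} has expected modulus at most $N_D^{-2\beta+o(1)}$, where $\beta=\eta/(2q')$.

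We use only $O(m^2)$ integrals of this form, counting all choices of $\bm\xi$. By Markov's inequality, w.h.p. all of them have modulus at most $N_D^{-\beta}$.

\emph{Step 4: barycenters.} Insert the factors $\pi_{j,\ell}$ into $\int_{A'}\prod_\ell H_{\emptyset,\ell}$ one at a time, in increasing order of $j$. Each increment has the form \eqref{eq:cavity} with $I=\{1,\dots,j-1\}$ and $\phi_{\bm k_j}=\pi_{j,\ell}-1$. Hence the density $1_{A'}\prod_\ell H_{\{1,\dots,m\},\ell}$ has mass at least $\delta-o(1)$. Normalize it to a probability measure.

Next use \eqref{eq:cavity} with $I=\{1,\dots,m\}\setminus\{j\}$, the full product $\Pi$, and
\[
\phi_{\bm k_j}=\big(s'_\ell e_{\bm k_j}-\nabla\Lambda(v_{j,\ell})\big)\pi_{j,\ell}.
\]
It shows that the mean of $\bm\Phi\sum_\ell b_\ell s'_\ell\bm a(\bm f'_\ell)$ under this measure is within $O(\sqrt mN_D^{-\beta})$ of $\bm\Phi\bm x^\circ+\bm\xi$.

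If $\bm\Phi\bm x^\circ$ were not interior, some unit vector $\bm c$ would satisfy $\Re\langle\bm c,\cdot-\bm\Phi\bm x^\circ\rangle\le0$ on the image of the hull, and hence at all these means. But one of the vectors $\bm\xi$ has $\Re\langle\bm c,\bm\xi\rangle\ge\tau/\sqrt{8m}=N_D^{-o(1)}$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
In the model of Section II, let $\alpha<\Theta(\bm\kappa)$. There are magnitudes $\mu_\ell>0$, depending only on $\alpha$ and $\bm\kappa$, for which every sequence of convex penalties recovers $\bm x^\star$ with probability tending to zero. If all $\kappa_\ell$ are equal, one can take $\mu_1=\dots=\mu_r=1$.
\end{theorem}

\begin{IEEEproof}
Choose $\alpha<\alpha'<\Theta(\bm\kappa)$ and apply Lemma~\ref{lem:alt}(a) with $R_\ell=\kappa_\ell/\alpha'$. For equal $\kappa_\ell$, take instead $S=\{1,\dots,r\}$, $b_\ell=1$ and $z_\ell=Z_r$. In both cases $\alpha\E\Lambda^*(z_\ell)<\kappa_\ell$. Put $\mu_\ell=b_\ell$ on $S$ and $\mu_\ell=1$ elsewhere.

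Let $A$ be the set of replacements of the phases and frequencies indexed by $S$, within their boxes, that give a signal with penalty at most $\mathcal P(\bm x^\star)$. Given the other sinusoids, the measure of $A$ is the distribution function of $\mathcal P(\bm x^\star)$ evaluated at $\mathcal P(\bm x^\star)$. It is less than $\delta$ with probability at most $\delta$.

By Lemma~\ref{lem:hull}, with probability at least $1-\delta-o(1)$ some convex combination of these signals differs from $\bm x^\star$ and has the same samples. Its penalty is at most $\mathcal P(\bm x^\star)$, so recovery fails. Finally let $\delta\to0$.
\end{IEEEproof}

\subsection{A Weighted SDP That Attains the Bound}

In several dimensions an admissible functional need not come from a measure. A pointwise bound on a dual polynomial therefore does not certify \eqref{eq:sdp}. We first give a condition that does.

For an integer $K$ put $n_i=\lfloor N_i/K\rfloor$ and $\G_0=\prod_i\{0,\dots,n_i-1\}$. Let $\bm a_0$ be the restriction of $\bm a$ to $\G_0$. For a set $\mathcal S$ of at most $r$ pairwise separated frequencies, let $\bm\Pi$ be the orthogonal projection onto $\{\bm a_0(\bm\theta):\bm\theta\in\mathcal S\}^\perp$, and put
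\[
\rho(\bm f)=\|\bm\Pi\bm a_0(\bm f)\|^2/|\G_0|,\qquad\chi=1-\rho .
\]
Then $0\le\chi\le1$ and $\chi=1$ on $\mathcal S$. Let $\F^+$ be the box concentric with $\F$ with widths $\min\{3W_i,1\}$.

\begin{lemma}\label{lem:sos}
Given $\varepsilon\in(0,1)$ and $C_0>0$, there are $K$ and $\eta_0>0$ such that the following holds for large $N_D$. Let $\F$ be a box with $N_iW_i\ge N_D^\gamma$. Let $G$ be a real trigonometric polynomial of degrees less than $n_i$, with $|G|\le C_0$ everywhere and $G=1$, $\nabla G=0$ on $\mathcal S$. Suppose that $E=G-\chi$ satisfies
\begin{equation}\label{eq:cert}
E\le1-\varepsilon\ \text{ on }\F^+,\qquad\|\chi E\|_\infty\le\eta_0 .
\end{equation}
Then $L(G)\le L(1)-\frac\varepsilon2L(\rho)$ for every $\F$-admissible $L$.
\end{lemma}

\begin{IEEEproof}
Constants $C$ depend only on $d$ and $r$, and $K$ is large.

\emph{Step 1: multipliers.} Let $\Sigma$ be a sum of squared moduli of polynomials with spectrum in $\G_0$. Let $h$ be real, of degrees at most $6n_i$. We claim that
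\begin{equation}\label{eq:mult}
L(\Sigma h)\le\Big(\sup_{\F^+}h_++CK^{-1/2}\|h\|_\infty\Big)L(\Sigma).
\end{equation}
Let $\mathcal K$ be the product Fej\'er kernel of degrees $\lfloor N_i/2\rfloor-1$. The function $\varrho(\bm f)=L(\Sigma\,\mathcal K(\bm f-\cdot))$ is nonnegative and has integral $L(\Sigma)$.

By \cite[Theorem 2]{yangxie}, a one-dimensional Toeplitz matrix with $\bm T\succeq0$ and $\bm T_g\succeq0$ is the moment matrix of a positive measure on the arc $\{g\ge0\}$. When $W_i<1$, this applies to $L(\Sigma\,\cdot)$ on polynomials in $f_i$ of degree less than $\lfloor N_i/2\rfloor$. The $i$-th marginal of $\varrho$ is thus the Fej\'er mean of a measure on the $i$-th arc. So $\varrho$ has mass $O(N_D^{-\gamma})L(\Sigma)$ outside $\F^+$.

The mass of $\mathcal K$ outside $\prod_i[-\sqrt K/N_i,\sqrt K/N_i]$ is $O(K^{-1/2})$. Bernstein's inequality then gives $\|\mathcal K*h-h\|_\infty\le CK^{-1/2}\|h\|_\infty$. A Neumann series yields $\tilde h$ with $\mathcal K*\tilde h=h$ and $\|\tilde h-h\|_\infty\le CK^{-1/2}\|h\|_\infty$. Since $L(\Sigma h)=\int\tilde h\varrho$, the claim follows.

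\emph{Step 2: simple zeros.} Let $P$ have spectrum in $\prod_i[0,n_i/2]$ and vanish on $\mathcal S$. The vector $(Pe_{\bm k})_{0\le k_i<\lceil n_i/2\rceil}$ equals $\bm C\bm a_0$, where $\bm C$ is a section of a convolution operator of norm $\|P\|_\infty$. Since $\bm C=\bm C\bm\Pi$, we have $\bm C^H\bm C\preceq\|P\|_\infty^2\bm\Pi$. Hence
\begin{equation}\label{eq:zero}
L(|P|^2)\le2^d\|P\|_\infty^2L(\rho).
\end{equation}

\emph{Step 3: double zeros.} For $\bm\theta\in\mathcal S$, let $D_{\bm\theta}(\bm f)$ be the average of $e_{\bm k}(\bm f-\bm\theta)$ over $0\le k_i<\lfloor n_i/8\rfloor$. By separation, the matrix $(D_{\bm\theta}(\bm\theta'))$ tends to the identity. So there are linear combinations $l_{\bm\theta}$ of these kernels with $l_{\bm\theta}(\bm\theta')=1_{\bm\theta=\bm\theta'}$ on $\mathcal S$ and $|l_{\bm\theta}|\le2$. Put
\begin{gather*}
t_{\bm\theta,i}=n_i(e^{\mathrm i2\pi f_i}-e^{\mathrm i2\pi\theta_i}),\\
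P_0=1-\sum_{\bm\theta}l_{\bm\theta}^2D_{\bm\theta},\qquad
P_{\bm\theta,i}=t_{\bm\theta,i}\,l_{\bm\theta}D_{\bm\theta}.
\end{gather*}
The polynomials $P_0$ and $P_{\bm\theta,i}$ are bounded by $C$, because $t_{\bm\theta,i}D_{\bm\theta}$ telescopes. They satisfy the hypotheses of Step 2.

Let $h$ have degrees at most $3n_i$ and vanish on $\mathcal S$. Replacing the coordinates of $\bm f$ by those of $\bm\theta$ one at a time gives $h=\sum_it_{\bm\theta,i}h_{\bm\theta,i}$. The divided differences $h_{\bm\theta,i}$ have degrees no larger than those of $h$, and Bernstein's inequality bounds them by $C\|h\|_\infty$. Therefore
\begin{equation}\label{eq:div}
h=hP_0+\sum_{\bm\theta,i}(l_{\bm\theta}h_{\bm\theta,i})P_{\bm\theta,i}.
\end{equation}
The value $h_{\bm\theta,i}(\bm\theta)$ is a multiple of $\partial_ih(\bm\theta)$. If $\nabla h$ also vanishes on $\mathcal S$, all the coefficients in \eqref{eq:div} vanish on $\mathcal S$ and can be expanded again.

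This applies to $h=\chi E$. We obtain a sum of at most $C$ terms $h'PP'$, where $P,P'$ are among $P_0,P_{\bm\theta,i}$, the degrees of $h'$ are at most $3n_i$, and $|h'|\le C\eta_0$. The Cauchy--Schwarz inequality, \eqref{eq:mult} and \eqref{eq:zero} give
\[
|L(h'PP')|^2\le L(|h'|^2|P|^2)L(|P'|^2)\le C\eta_0^2L(\rho)^2 .
\]
Thus $|L(\chi E)|\le C\eta_0L(\rho)$.

Finally, $1-G=\rho-\rho E-\chi E$. Applying \eqref{eq:mult} to $\rho E$ gives
\[
L(1-G)\ge\big(\varepsilon-C(C_0+1)K^{-1/2}-C\eta_0\big)L(\rho).
\]
Choose $K$ large and $\eta_0$ small.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
In the model of Section II, let $\alpha>\Theta(\bm\kappa)$. There are weights $w_\ell>0$, depending only on $\alpha$ and $\bm\kappa$, such that w.h.p. the program \eqref{eq:sdp} recovers $\bm x^\star$ and has value $\sum_\ell w_\ell\mu_\ell$, simultaneously for all positive magnitudes.
\end{theorem}

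\begin{IEEEproof}
Choose $\Theta(\bm\kappa)<\alpha'<\alpha$. Take $\psi$, $w_\ell$ and $\lambda_\ell$ from Lemma~\ref{lem:alt}(b) with $R_\ell=\kappa_\ell/\alpha'$. Place $K^d$ disjoint translates $B$ of $\G_0$ in $\G$, where the constant $K$ is chosen in Step 3. W.h.p. each block receives at least $m'=\lceil\alpha'K^{-d}\ln N_D\rceil$ positions. Keep the first $m'$ in each block. Given the block labels, they are independent and uniform in their blocks. Define
\begin{align*}
Q_B^0&=\frac1{m'}\sum_{\bm k_j\in B}\overline{\psi(\bm u(\bm k_j))}\,e_{\bm k_j},\\
G^0&=\avg_B|Q_B^0|^2 .
\end{align*}
Then $G^0\le\|\psi\|_\infty^2$, and $G^0$ has degrees less than $n_i$. Fix $\ell$ and form $\rho=\rho_\ell$ and $\chi$ from $\mathcal S=\{\bm f_{\ell'}:w_{\ell'}=w_\ell\}$. Steps 1 and 2 show that $E^0=G^0/w_\ell^2-\chi$ satisfies
\begin{equation}\label{eq:goal}
\sup_{\F_\ell^+}E^0\le1-2\varepsilon+o(1),\qquad\|\chi E^0\|_\infty=o(1),
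\end{equation}
with $\varepsilon>0$ independent of $K$.

\emph{Step 1: the mean.} Given the signal, the mean of $Q^0_B$ is
\[
\bar Q_B(\bm f)=\sum_{\bm\nu}\psi_{\bm\nu}\,\overline{\bm s^{\bm\nu}}\,\E_{\bm k\in B}e_{\bm k}(\bm f-\bm f[\bm\nu]).
\]
Let $d_{\bm\nu}(\bm f)\le1$ be the modulus of the last factor, a normalized Dirichlet kernel. It does not depend on $B$. By Lemma~\ref{lem:lln}, $\|d_{\bm\nu}d_{\bm\nu'}\|_\infty=o(1)$ for fixed $\bm\nu\ne\bm\nu'$. Since $\sum|\psi_{\bm\nu}|<\infty$, we have uniformly
\begin{equation}\label{eq:mean}
|\bar Q_B|^2/w_\ell^2-\chi={\sum_{\bm\nu}}'(\psi_{\bm\nu}/w_\ell)^2d_{\bm\nu}^2+o(1),
\end{equation}
where the sum omits the $\bm e_{\ell'}$ with $w_{\ell'}=w_\ell$. The product of \eqref{eq:mean} with $\chi$ is uniformly $o(1)$.

Only finitely many terms in the sum have $|\psi_{\bm\nu}|\ge w_\ell$. By \eqref{eq:inter}, each of them has $\nu_{\ell'}\ne0$ for some $\ell'$ with $w_{\ell'}>w_\ell$. By \eqref{eq:mono}, $\kappa_{\ell'}>\kappa_\ell$. The density of $\bm f[\bm\nu]$ is at most $2^d/|\F_{\ell'}|$, so w.h.p. it avoids the fivefold dilate of $\F_\ell$. Then $d_{\bm\nu}=o(1)$ on $\F_\ell^+$.

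The other coefficients tend to zero, so the supremum of their moduli is less than $w_\ell$. As $\|d_{\bm\nu}d_{\bm\nu'}\|_\infty=o(1)$, it follows that \eqref{eq:mean} obeys both bounds in \eqref{eq:goal}.

\emph{Step 2: the fluctuations.} Write $\lambda=\lambda_\ell$. Let $3\eta>0$ be the difference of the two sides of \eqref{eq:rate}, and put $\varepsilon_1=\eta/(2\lambda w_\ell)$. Choose a finite set $\mathcal W$ of vectors $(\omega_B)$ with $\avg_B|\omega_B|^2=1$ such that, for every complex vector $(t_B)$,
\[
\max_{\mathcal W}\Re\avg_B\omega_Bt_B\ge(1-\varepsilon_1)(\avg_B|t_B|^2)^{1/2}.
\]
For $\bm k\in B$ put $v(\bm k)=\lambda\bar\omega_B\psi(\bm u(\bm k))$. Call $\bm f$ \emph{exceptional} if $\chi(\bm f)>1/m$, or if $\E_{\bm k\in B}p_{v(\bm k)}(e_{\bm k}(\bm f))>1+1/m$ for some block and some vector in $\mathcal W$. By Lemma~\ref{lem:hy} and $\int\chi\le r/|\G_0|$, the exceptional set has measure $O(m^2/N_D)$.

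Take a regular net with $mN_i$ points on axis $i$. By averaging, it has a shift, depending only on the signal, with $O(m^{d+2})$ exceptional points. Hoeffding's inequality gives $Q_B^0=\bar Q_B+o(1)$ at all these points, so Step 1 applies there.

At the other net points $\chi E^0=O(1/m)$. With $\bar m=K^dm'\le m$, we have
\begin{align*}
\lambda\Re\avg_B\omega_BQ_B^0(\bm f)
={}&\frac1{\bar m}\sum_j\ln p_{v(\bm k_j)}(e_{\bm k_j}(\bm f))\\
&+\frac1{\bar m}\sum_j\Lambda(v(\bm k_j)).
\end{align*}
By Markov's inequality, the first term exceeds $R_\ell+\eta$ with probability at most $3N_D^{-\kappa_\ell-\alpha'\eta}$. Only $N_D^{\kappa_\ell+o(1)}$ net points lie within one cell of $\F_\ell^+$, so w.h.p. this happens at none of the nonexceptional ones. The second term does not depend on $\bm f$. By Lemma~\ref{lem:lln} and the concavity of $\Lambda(\sqrt t)$, it is at most $\E\Lambda(\lambda\psi)+o(1)$.

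The total is therefore at most $\lambda w_\ell-\eta$ w.h.p., which gives $\sqrt{G^0}\le(1-\varepsilon_1)w_\ell$ at these points. By Bernstein's inequality, $G^0$ and $\chi$ vary by $O(1/m)$ over a cell. This proves \eqref{eq:goal}.

\emph{Step 3: exact interpolation.} Let $\bm k^B$ be the center of $B$. Let $\bm\varphi(\bm k)$ have the $(d+1)r$ entries $e_{\bm k}(\bm f_\ell)$ and $n_i^{-1}(k_i-k_i^B)e_{\bm k}(\bm f_\ell)$. Separation, summation by parts and the law of large numbers show that
\[
\bm\Gamma=\frac1{m'}\sum_{\bm k_j\in B}\bm\varphi(\bm k_j)\bm\varphi(\bm k_j)^H
\]
tends to a diagonal matrix with entries $1$ and $1/12$. Let $\bm z$ have entries $w_\ell\bar s_\ell$ of the first kind and zeros of the second kind. The same reasoning gives
\[
\bm z'=\bm z-\frac1{m'}\sum_{\bm k_j\in B}\overline{\psi(\bm u(\bm k_j))}\bm\varphi(\bm k_j)=o(1).
\]
Hence the polynomial
\[
Q_B=Q_B^0+\frac1{m'}\sum_{\bm k_j\in B}\big(\bm\varphi(\bm k_j)^H\bm\Gamma^{-1}\bm z'\big)e_{\bm k_j}
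\]
differs from $Q^0_B$ by $o(1)$ uniformly. It satisfies $Q_B(\bm f_\ell)=w_\ell\bar s_\ell$ and $\nabla Q_B(\bm f_\ell)=\mathrm i2\pi\bm k^BQ_B(\bm f_\ell)$, so that $\nabla|Q_B|^2(\bm f_\ell)=0$.

Put $Q=\avg_BQ_B=\sum q_{\bm k}e_{\bm k}$ and $G=\avg_B|Q_B|^2$. Neither $\varepsilon$ nor $\|\psi\|_\infty$ depends on $K$. We can therefore fix $K$ so that Lemma~\ref{lem:sos} applies w.h.p. to $G/w_\ell^2$ and $\F_\ell$ for every $\ell$.

\emph{Step 4: recovery.} Let $V=\sum w_\ell\mu_\ell$. The choice $\bm x=\bm x^\star$, $\bm T_\ell=(\mu_\ell/w_\ell)\bm a(\bm f_\ell)\bm a(\bm f_\ell)^H$, $t=V$ is feasible and has value $V$.

For any feasible point, $\sum q_{\bm k}x_{\bm k}=V$, because $q$ is supported on the samples. Also $G-|Q|^2=\avg_B|Q_B-Q|^2$. The block constraint and Lemma~\ref{lem:sos} give
\[
V^2\le t\sum_\ell L_\ell(G)\le t\sum_\ell w_\ell^2\Big(L_\ell(1)-\frac\varepsilon2L_\ell(\rho_\ell)\Big).
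\]
By the arithmetic--geometric mean inequality the objective is at least $V$, and equality forces every $L_\ell(\rho_\ell)=0$.

At a minimizer, \eqref{eq:zero} then gives $L_\ell(|P|^2)=0$ for all $P$ with spectrum in $\{0,\dots,r\}^d$ that vanish at $\bm f_1,\dots,\bm f_r$. Division by the polynomials $\prod_\ell(e^{\mathrm i2\pi f_i}-e^{\mathrm i2\pi f_{i,\ell}})$ extends this to all such $P$ with spectrum in $\G$. The block constraint gives $\sum P_{\bm k}x_{\bm k}=0$ for these $P$, so $\bm x$ lies in the span of the $\bm a(\bm f_\ell)$. Since $\bm\Gamma$ is invertible, $\bm\Phi$ is injective on that span. Thus $\bm x=\bm x^\star$.
\end{IEEEproof}

The same arguments locate the transition of the unweighted program.

\begin{corollary}\label{cor:plain}
In the model of Section II, for any magnitudes, the program \eqref{eq:sdp} with unit weights recovers $\bm x^\star$ w.h.p. if $\alpha>c_r\kappa_1$, and fails w.h.p. if $\alpha<c_r\kappa_1$.
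\end{corollary}

\begin{IEEEproof}
For success, repeat the last proof with $c_r\kappa_1<\alpha'<\alpha$ and $R_\ell=\kappa_1/\alpha'\ge\kappa_\ell/\alpha'$. The weights are then equal by \eqref{eq:mono}, and a common factor in them is immaterial. This also shows that w.h.p. the penalty of $\bm x^\star$ is $\sum\mu_\ell$, a property of the signal alone.

For failure, apply Lemma~\ref{lem:hull} with $S=\{1,\dots,r\}$, $b_\ell=1$, $z_\ell=Z_r$, $\F'_\ell=\F_1$ and $A$ the whole space. It gives $\tilde{\bm x}\ne\bm x^\circ$ with the same samples as $\bm x^\circ$ and penalty at most $r$. The penalty is sublinear, so the feasible vector $\bm x^\star+(\min_\ell\mu_\ell)(\tilde{\bm x}-\bm x^\circ)$ has penalty at most $\sum\mu_\ell$.
\end{IEEEproof}

\section{Examples and Comparison}

We first take a common box, unit magnitudes and random phases, which is the signal model simulated in \cite{li}. By Theorem~\ref{thm:lower} and Corollary~\ref{cor:plain}, the program of \cite{li} has its transition at $c_r\ln(N_D|\F|)$ samples, and no convex penalty lowers this by a fixed percentage. A box of fixed volume has $\kappa=1$, as the whole torus does. A first-order saving requires a volume that shrinks as a power of $N_D$. These statements are asymptotic. They do not cover the $8\times8$ experiments of \cite{li}, where $N_iW_i=0.8$ for the accurate prior.

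We next take two sinusoids with unequal boxes. Let $Y=\Re(\bar U_1U_2)$, and let $\psi=U_1(\nabla\Lambda)^{-1}(Y)$ when $0<Y<1-\eta$ and $\psi=0$ otherwise. Then $J_1=\infty$. Since $|Y|$ and $|Z_2|$ have the same law, $J_2\to1/(2c_2)$ as $\eta\to0$. With \eqref{eq:bounds} this gives
\[
c_2\kappa_2\le\Theta(\kappa_1,\kappa_2)\le2c_2\kappa_2 .
\]
Weighting thus divides the threshold by a factor between $\kappa_1/(2\kappa_2)$ and $\kappa_1/\kappa_2$. For example, suppose that nothing is known about the first frequency and $\kappa_2=0.01$. The weighted program then needs at least $50$ times fewer samples asymptotically. No convex penalty that works for all magnitudes gains more than a factor of $100$.

Finally, the logarithm in Theorem~\ref{thm:lower} is caused by convexity. The following proof uses the tangent-space criterion for identifiability \cite{chiantini} and the linearization of a constant-modulus condition \cite{veen}.

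\begin{proposition}\label{prop:nonconvex}
Assume \eqref{eq:model}, and let $m\to\infty$ arbitrarily slowly. W.h.p. $\bm x^\star$ is the only sum of $r$ sinusoids with magnitudes $\mu_1,\dots,\mu_r$, and unrestricted phases and frequencies, that fits the samples.
\end{proposition}

\begin{IEEEproof}
Two events hold w.h.p. First, consider the monomials of degree at most two in $(k_i/N_i)_i$, and their products with $e_{\bm k}(\bm f_\ell-\bm f_{\ell'})$ for $\ell\ne\ell'$. These functions are linearly independent on the samples, since by separation their empirical Gram matrix has a positive definite limit.

Second, the differences $\bm k_j-\bm k_1$ generate $\mathbb Z^d$. Otherwise a nonzero linear form modulo some prime $p\le d!N_D$ is constant on the positions. This has probability at most $\sum_{p\le d!N_D}p^d(1/p+N_D^{-\gamma})^{m-1}\to0$.

Fix the positions. The map $\mathcal M$ from phases and frequencies to samples is polynomial on a product of circles. The set of parameters $\omega$ that share their samples with a different signal is semialgebraic. By semialgebraic selection, near almost every point of this set there is a smooth choice $\omega'(\omega)$ of such a signal.

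Suppose that the true parameter is such a point and that both events hold. Then $D\mathcal M(\omega)$ is injective. Differentiating $\mathcal M(\omega')=\mathcal M(\omega)$ shows that $D\mathcal M(\omega')$ has the same range. The phase derivatives now show that every frequency $\bm f'$ of $\omega'$ satisfies
\[
e_{\bm k}(\bm f')=\sum_\ell h_\ell(\bm k)e_{\bm k}(\bm f_\ell)
\]
on the samples, with affine functions $h_\ell$.

Take squared moduli. By the first event, $h_\ell\bar h_{\ell'}\equiv0$ for $\ell\ne\ell'$ and $\sum|h_\ell|^2\equiv1$. So one $h_\ell$ is constant and the others vanish. The second event gives $\bm f'=\bm f_\ell$. Both signals therefore use only the true frequencies. They coincide by the first event, a contradiction.
\end{IEEEproof}

\section{Conclusions}

For a fixed number of random sinusoids whose prior boxes satisfy \eqref{eq:model}, convex recovery for all magnitudes requires $\Theta(\bm\kappa)\ln N_D$ random samples to first order, and a weighted FS SDP attains this number. The program of \cite{li} is optimal for a common box. Its multiband form can lose an arbitrarily large factor, which one weight per band removes. The analysis concerns exact recovery from noiseless samples, and it does not address growing $r$ or boxes narrower than a Rayleigh cell.

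\end{document}
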